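# Classification with Combined Gaussian Kernels and the Cost of Learning the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that combine $O(\log m)$ Gaussian kernels of different variances, some of them very narrow, and learn the weights from a sample of size $m$ under an $\ell_p$ constraint. The regularizers for different $p$ agree up to logarithmic factors. We show that their learning rates nevertheless differ by powers of $m$.

Consider distributions in dimension $n$ with bounded label noise and geometric exponent $\beta$. For the least-square loss the excess misclassification error is at most $m^{-\beta/((1+1/p)\beta+n)}$, up to logarithms. For $p<\infty$, one fixed distribution with bounded density gives the matching lower bound, simultaneously for all regularization parameters between $1/m$ and a negative power of $\log m$. Uniform weights, $p=\infty$, attain the minimax exponent.

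For $n\ge2$ and a family reaching narrower kernels, the lower bound holds in the worst case for every convex classifying loss of at most quadratic growth, and also for arbitrarily small regularization parameters. In that setting the support vector machine with a learned convex combination of Gaussians has the exact exponent $\beta/(2\beta+n)<1/2$, whatever the Tsybakov noise exponent.

**Keywords:** multi-kernel regularization, Gaussian kernels, binary classification, convex loss, learning rates, lower bounds

## 1. Introduction

This paper is about the learning rates of regularized classifiers whose kernel is a learned combination of Gaussians.

Let $X=[0,1]^n$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $X\times\{1,-1\}$. Write $\rho_X$ for the marginal, $f_\rho(x)=\mathbf E(y\mid x)$ for the regression function, and $f_c=\operatorname{sgn}(f_\rho)$ for the Bayes rule. The *excess misclassification error* of a function $f$ is
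$$\Delta(f)=\int_{\{\operatorname{sgn}(f)\ne f_c\}}|f_\rho|\,d\rho_X .$$
We use the losses of Xiang and Zhou (2009).

**Definition 1** *A convex function $\phi:\mathbb R\to\mathbb R_+$ is a classifying loss if $\phi'(0)$ exists and is negative and the smallest zero of $\phi$ is $1$. It has at most quadratic growth if its subgradients at $t$ are bounded in absolute value by $C(1+|t|)$.*

The least-square loss $\phi_{ls}(t)=(1-t)^2$, the hinge loss $\phi_h(t)=(1-t)_+$ and the squared hinge loss have both properties.

Let $K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_\sigma$ and norm $\|\cdot\|_\sigma$. Steinwart and Scovel (2007) and Xiang and Zhou (2009) showed that one Gaussian with a suitable variance $\sigma(m)$ can give rates close to $m^{-1}$. Xiang and Zhou pointed out that the rates known for multi-kernel schemes, which choose the variance automatically, were far slower. We show that for the convex multi-kernel schemes a polynomial loss is unavoidable, and we compute it.

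Given a finite set $\Sigma$ of variances, let $\mathcal H_w$ be the RKHS of $\sum_{\sigma\in\Sigma}w_\sigma K^\sigma$. For $1\le p\le\infty$ the scheme is
$$\min_{w\ge0,\ \|w\|_p\le1}\ \min_{f\in\mathcal H_w}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_{\mathcal H_w}^2\Big\}.\tag{1}$$
The case $p=1$ learns a convex combination (Lanckriet et al., 2004; Argyriou et al., 2006). The case $1<p<\infty$ is the method of Kloft et al. (2011). The case $p=\infty$ uses the plain sum of the kernels.

Eliminating $w$ (Micchelli and Pontil, 2005; Kloft et al., 2011) shows that the output is $f_{\mathbf z}=\sum_\sigma f_\sigma$, where the components $f_\sigma\in\mathcal H_\sigma$ minimize
$$\frac1m\sum_{i=1}^m\phi\Big(y_i\sum_\sigma f_\sigma(x_i)\Big)+\lambda\Big(\sum_\sigma\|f_\sigma\|_\sigma^r\Big)^{2/r},\qquad r=\frac{2p}{p+1}\in[1,2].\tag{2}$$
All our statements hold for every minimizer.

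**Definition 2** *The set $\Sigma=\Sigma_m$ is a dictionary of depth $d$ if it contains $2^{-i}$ for all integers $0\le i\le\lceil d\log_2m\rceil$, and $|\Sigma|\le C_\Sigma\log m$.*

**Definition 3** *Fix $\beta>0$, $0<h\le1/2$, and a constant $C_0$ that is large enough in terms of $n$ and $\beta$. A distribution belongs to $\mathcal P_\beta$ if $|f_\rho|\ge h$ on $X$ and $f_\rho$ has a measurable extension $\mathbb R^n\to[-1,1]$ with*
$$\int_X\sup_{|v|\le t}|f_\rho(x+v)-f_\rho(x)|^2\,d\rho_X\le C_0t^\beta\qquad\forall\,t>0.\tag{3}$$

When labels are flipped at a constant rate, (3) says that the mass within distance $t$ of the decision boundary is $O(t^\beta)$.

Throughout, $m$ is large and $L=\log m$. We write $U\lesssim V$ if $U\le CL^CV$. Constants may depend on $n,p,\beta,h,\phi,C_0,C_\Sigma$, but not on $m$, $\lambda$ or the sample. The least-square loss shows our results most clearly.

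**Theorem 1** *Let $\phi=\phi_{ls}$, let $\Sigma$ be a dictionary of depth $3/n$, and put*
$$\theta_p=\frac{\beta}{(1+1/p)\beta+n}.$$

*(a) If $1\le p\le\infty$ and $\lambda=L^4/m$, then $\sup_{\rho\in\mathcal P_\beta}\mathbf E\,\Delta(f_{\mathbf z})\lesssim m^{-\theta_p}$.*

*(b) There is a distribution in $\mathcal P_\beta$, with bounded marginal density and depending only on $n$ and $\beta$, that has the following property. For each $p<\infty$ there is a constant $A$ such that, with probability tending to one,*
$$\Delta(f_{\mathbf z})\gtrsim m^{-\theta_p}\qquad\text{simultaneously for all }\lambda\in[1/m,\,L^{-A}].$$

Thus, on one and the same distribution, uniform weights with an untuned $\lambda$ achieve the exponent $\beta/(\beta+n)$, while a learned convex combination achieves only $\beta/(2\beta+n)$. As $\beta\to\infty$ these tend to $1$ and $1/2$. Since (b) is simultaneous in $\lambda$, cross-validation over that range does not help. The exponent $\theta_\infty$ is minimax (Remark 2).

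**Remark 1** Learned sparse combinations often fail to beat the plain sum in experiments (Gehler and Nowozin, 2009; Kloft et al., 2011). The closest theoretical work known to us consists of the upper bounds of Cortes et al. (2010), Suzuki (2011) and Kloft and Blanchard (2012). The last two describe situations in which their bounds favor $p>1$. In those bounds $p$ acts through the number of kernels and through block norms as in (2), and for a dictionary of logarithmic size these change only logarithmic factors. Theorem 1 separates the actual errors by powers of $m$. For continuous families of Gaussians, upper bounds were given by Wu et al. (2007), Ying and Zhou (2007) and Ying and Campbell (2010).

The cause of the loss is label noise. A very narrow Gaussian fits the noise with spikes. The spikes change few predictions, but they have a large norm. For $r<2$ the penalty in (2) couples the components, so this norm raises the price of every other component. The wider Gaussians that should resolve the decision boundary are then over-regularized, and lowering $\lambda$ only enlarges the spikes.

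Theorem 3 extends the lower bound to all classifying losses of at most quadratic growth when $n\ge2$ and the depth is $8$. Theorem 4 deduces the exact exponent of the support vector machine (SVM) with $p=1$.

## 2. Two Properties of Combined Gaussians and Key Bounds

The lower bound rests on two facts. A combination of small norm cannot follow many sign changes (Section 2.2), and label noise inflates the norm of the output (Section 2.3). The optimality conditions connect them.

A quantity is called *negligible* if it is $O(m^{-t})$ for every $t$. Functions in $\mathcal H_\sigma$ are extended to $\mathbb R^n$ with the same norm.

### 2.1 Optimality Conditions

Let $K_\sigma$ be the Gram matrix of $K^\sigma$ on the sample, and put $|c|_\sigma=(c^TK_\sigma c)^{1/2}$. For a minimizer of (2), write
$$S=\Big(\sum_\sigma\|f_\sigma\|_\sigma^r\Big)^{1/r},\qquad t_i=y_if_{\mathbf z}(x_i).$$

**Lemma 1** *There are $a_i\in-\partial\phi(t_i)$ and weights $w\ge0$ with $\|w\|_p=1$ such that*
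$$f_\sigma=w_\sigma\sum_ic_iK^\sigma(x_i,\cdot),\qquad c_i=\frac{a_iy_i}{2\lambda m}.$$
*For $p=\infty$ all weights equal $1$. For $p<\infty$, with the convention $0^0=1$,*
$$\|f_\sigma\|_\sigma=w_\sigma^{(p+1)/2}S,\qquad |c|_\sigma\le w_\sigma^{(p-1)/2}S,\tag{4}$$
*and the inequality is an equality when $w_\sigma>0$.*

**Proof** By convexity there are $a_i\in-\partial\phi(t_i)$ such that the functions $2\sum_ic_iK^\sigma(x_i,\cdot)$ form a subgradient of $S^2$. If $f_\sigma\ne0$, the corresponding component of a subgradient is $2(S/\|f_\sigma\|_\sigma)^{2-r}f_\sigma$. If $f_\sigma=0$, it is zero for $r>1$ and has norm at most $2S$ for $r=1$. Take $w_\sigma=(\|f_\sigma\|_\sigma/S)^{2-r}$. If $S=0$, every $|c|_\sigma$ vanishes and any weights will do. ∎

For $a\in-\partial\phi(t)$ we shall use
$$at\le a,\qquad at\le\phi(0),\qquad a^2\le C-C'at.\tag{5}$$
The first inequality is monotonicity of $\partial\phi$ between $t$ and $1$. The second is the subgradient inequality between $t$ and $0$. The third needs at most quadratic growth: for $|t|>2$ we have $-at=|a||t|\ge a^2/C'$, and for $|t|\le2$ both $a$ and $t$ are bounded.

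### 2.2 Sign Changes and the Hard Distributions

In the unit cube consider the balls of radius $\varepsilon_0$ with centers
$$\frac{(z_1+1,\dots,z_n+1)}{n+2},\qquad z\in\{0,\dots,n\}^n.$$
We call them *islands* and give the island $z$ the label $(-1)^{z_1}$. A *doubled island* is the concentric ball of twice the radius.

Suppose a polynomial $P$ of degree less than $n$ satisfies $(-1)^{z_1}P\ge0$ at all centers. Its $n$th differences in the first coordinate vanish, so $P$ vanishes at all centers, and hence $P=0$. By compactness we can therefore fix $\kappa>0$ and $0<\varepsilon_0\le1/(8n+16)$ such that every $P$ of degree less than $n$ satisfies
$$(-1)^{z_1}P\le-\kappa\sup_{[0,1]^n}|P|\quad\text{throughout some island }z.\tag{6}$$

The next lemma, proved in Appendix A, lets us apply (6) to sums of Gaussians. Its constant does not depend on the scales.

**Lemma 2** *Let $\delta,\sigma>0$ and $f\in\mathcal H_\sigma$. Summing over the cells of a cubic grid of side $\delta$,*
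$$\sum_{\rm cells}\ \inf_{\deg P<n}\ \sup_{\rm cell}|f-P|^2\le C\|f\|_\sigma^2,$$
*where $C$ depends only on $n$.*

We now build the distributions. Let $Q_0=[0,1/4]^n$ and $s_0=1/4$. Along the diagonal of $[1/2,1]^n$ place cubes $Q_1,Q_2,\dots$ of sides $s_k=1/(8k^2)$, leaving a gap $s_k$ after $Q_k$. We call $Q_k$ *level $k$*.

For $k\ge1$, divide $Q_k$ into $M_k=2^{kn}$ *cells* of side $\delta_k=s_k2^{-k}$, and put a rescaled copy of the islands in each cell. Give $Q_k$ the mass $\mu_k=C_\beta\delta_k^\beta$, where $C_\beta$ makes $\sum_{k\ge1}\mu_k=1/2$. The cells share this mass equally. Within a cell, four fifths of the mass is uniform on the positive islands and one fifth is uniform on the negative islands.

Set $f_\rho=1/2$ on $(-\infty,3/8]^n$, $f_\rho=-1$ on the doubled negative islands, and $f_\rho=1$ elsewhere. The remaining mass $1/2$ lies in $Q_0$ and carries all the label noise. There are two settings.

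* **Setting I.** The remaining mass is uniform on $Q_0$. The loss is $\phi_{ls}$, the dictionary has depth $3/n$, and $\lambda\ge1/m$.
* **Setting II.** Here $n\ge2$, and the remaining mass is uniform on a circle of radius $m^{-5}$ in $Q_0$. The loss is any classifying loss of at most quadratic growth, the dictionary has depth $8$, and $\lambda>0$. If $p=1$, the finite set $\Sigma$ may be arbitrarily large.

Both distributions belong to $\mathcal P_\beta$. Indeed, $f_\rho$ is constant on the open ball of radius $\varepsilon_0\delta_k$ around each support point in level $k\ge1$, and on the open ball of radius $1/8$ around each point of $Q_0$. Moreover $\sum_{\varepsilon_0\delta_k\le t}\mu_k\le Ct^\beta$. The density on the levels $k\ge1$ is at most $C\sup_k\mu_ks_k^{-n}<\infty$. The distribution of Setting I does not depend on $m$.

### 2.3 Label Noise Inflates the Norm

Let $\|f\|_*$ be the infimum of $\sum_\sigma\|g_\sigma\|_\sigma$ over all finite decompositions $f=\sum_\sigma g_\sigma$ with $g_\sigma\in\mathcal H_\sigma$. Bounds of the following type are due to Ying and Zhou (2007) and Ying and Campbell (2010). Appendix B gives a short proof.

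**Lemma 3** *On any $m$ points, the Rademacher average of $\{\|f\|_*\le1\}$ is at most $C\sqrt{L/m}$. For a fixed Lipschitz function $\psi$, with probability at least $1-m^{-2}$, every $f$ with $\|f\|_*\le m$ satisfies*
$$\Big|\mathbf E\psi(yf(x))-\frac1m\sum_i\psi(y_if(x_i))\Big|\le C_\psi(1+\|f\|_*)\sqrt{L/m}.$$

Put $\nu=1+\lambda m$. By Hölder's inequality, $\|f_{\mathbf z}\|_*\le|\Sigma|^{1-1/r}S\lesssim S$.

**Lemma 4** *In both settings, with probability tending to one, for all $\lambda$,*
$$|c|\le2S,\qquad \sqrt m/\nu\lesssim S\le C\sqrt{m/\nu}.$$
*In particular $\sum_i|c_i|\le Cm$.*

**Proof** With probability $1-O(m^{-1/2})$, the sample points are at least $m^{-5/(2n)}$ apart in Setting I and at least $m^{-15/2}$ apart in Setting II. The Gram matrix of the narrowest kernel is then at least $I/2$. By (4), $|c|\le2S$.

Interpolating the labels with that kernel gives zero loss, so $S^2\le2m$. Comparison with $f=0$ gives $\lambda S^2\le\phi(0)$. Together these prove the upper bound on $S$.

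For the lower bound, apply Lemma 3 to the ramp function that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. Its expectation is at least the Bayes error, which is $1/8$. So either $\|f_{\mathbf z}\|_*\gtrsim\sqrt m$, or at least $m/16$ indices have $t_i<1/2$. In the first case $S\gtrsim\sqrt m$. In the second case these indices have $a_i\ge2\phi(1/2)>0$, so $2S\ge|c|\gtrsim\sqrt m/(\lambda m)$. ∎

### 2.4 Key Bounds

The upper bound needs no assumption on the marginal distribution. We read $p/(p+1)$ as $1$ when $p=\infty$.

**Theorem 2** *Let $\phi=\phi_{ls}$, $1\le p\le\infty$, $|\Sigma|\le C_\Sigma L$ and $\lambda=L^4/m$. If $|f_\rho|\ge h$ almost everywhere, then*
$$\mathbf E\,\Delta(f_{\mathbf z})\lesssim\frac1m+\min_{\sigma\in\Sigma}\ \inf_{f\in\mathcal H_\sigma}\Big\{\|f-f_\rho\|^2_{L^2_{\rho_X}}+\Big(\frac{\|f\|_\sigma^2}m\Big)^{p/(p+1)}\Big\}.$$

**Theorem 3** *Let $1\le p<\infty$. In each of Settings I and II there is a constant $A$ such that, with probability tending to one,*
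$$\Delta(f_{\mathbf z})\gtrsim m^{-\theta_p}$$
*simultaneously for all $\lambda\le L^{-A}$ allowed by the setting.*

## 3. Error Analysis

### 3.1 Separating Signal from Noise for the Least-Square Loss

In this subsection $\phi=\phi_{ls}$, $|\Sigma|\le C_\Sigma L$ and $1/m\le\lambda\le1$. Write $y=u+e$ with $u_i=f_\rho(x_i)$, and put
$$G=\sum_\sigma w_\sigma K_\sigma+\lambda mI,\qquad D=u^TG^{-1}u.$$
Here Lemma 1 reads $c=G^{-1}y$. The ridge regression identity gives
$$D=\min_{f\in\mathcal H_w}\Big\{\|f\|_{\mathcal H_w}^2+\frac1{\lambda m}\sum_i(f(x_i)-u_i)^2\Big\}.\tag{7}$$

The weights depend on the labels, so the noise must be controlled uniformly in $w$. The following lemma is proved in Appendix B.

**Lemma 5** *Condition on the inputs, and fix at most $m$ vectors $v\in\mathbb R^m$ with $|v|\le m$. With probability at least $1-m^{-2}$, for all these $v$, all $w\in[0,1]^\Sigma$, all $\lambda\in[1/m,1]$ and all $\sigma_*>0$,*
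$$|v^TG^{-1}e|\lesssim|G^{-1}v|+m^{-2},\qquad e^THe\lesssim\operatorname{tr}H+m^{-2},$$
*where $H=G^{-1}\big(\sum_{\sigma>\sigma_*}w_\sigma K_\sigma\big)G^{-1}$.*

On this event, each of the vectors $v$ satisfies
$$D\lesssim|v\cdot c|+\frac{|u-v|^2+1}{\lambda m}.\tag{8}$$
To see this, write
$$D=v\cdot c-v^TG^{-1}e+(u-v)^TG^{-1}u.$$
We have $|G^{-1}u|\le\sqrt{D/(\lambda m)}$ and $|G^{-1}v|\le|G^{-1}u|+|u-v|/(\lambda m)$. Hence
$$D\lesssim|v\cdot c|+(1+|u-v|)\Big(\sqrt{\frac D{\lambda m}}+\frac1{\lambda m}\Big),$$
and Young's inequality gives (8).

### 3.2 Proof of Theorem 2

Let $k_w(x)$ be the vector with entries $\sum_\sigma w_\sigma K^\sigma(x_i,x)$. Then $f_{\mathbf z}=f^u+f^e$, where $f^u=k_w^TG^{-1}u$ and $f^e=k_w^TG^{-1}e$. We first show that $f^e$ is too small to change signs. This use of a hard margin follows Koltchinskii and Beznosova (2005).

Since $s/(s^2+\lambda m)\le1/(2\sqrt{\lambda m})$ for $s\ge0$, the singular value decomposition of the sampling operator gives
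$$|G^{-1}k_w(x)|^2\le\frac{|\Sigma|}{4\lambda m}\le CL^{-3}.$$
Fix $x$, and apply Hoeffding's inequality on the net of weights from Appendix B, which has logarithmic size $O(L^2)$. With probability at least $1-m^{-2}$,
$$\sup_w|f^e(x)|\le CL^{-1/2}\le h/4.$$
Fubini's theorem then yields
$$\mathbf E\,\Delta(f_{\mathbf z})\le\mathbf E\,\rho_X\{f_cf^u\le h/4\}+m^{-2}.\tag{9}$$

Next we bound the measure in (9) by $D$. The sample residual of $f^u$ is $\lambda mG^{-1}u$. This and the Cauchy–Schwarz inequality give
$$\sum_i(f^u(x_i)-u_i)^2\le\lambda mD,\qquad\|f^u\|_*^2\le|\Sigma|D\le m^2.$$

We use a consequence of Theorem 1 of Srebro et al. (2010). Take a loss with values in $[0,1]$ and Lipschitz derivative, and a function class with worst-case Rademacher average $\mathfrak R$. With probability $1-\delta$, uniformly over the class, the risk is at most twice the empirical risk plus $C(L^3\mathfrak R^2+m^{-1}\log(1/\delta))$.

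Apply this to $\psi(f_c(x)f(x))$, where $\psi$ is smooth, equals $1$ on $(-\infty,h/4]$ and vanishes on $[h/2,\infty)$. Use Lemma 3 and a union bound over the balls of $\|\cdot\|_*$ of integer radius at most $m$. A sample point with nonzero loss has $|f^u(x_i)-u_i|\ge h/2$. So with probability at least $1-m^{-2}$,
$$\rho_X\{f_cf^u\le h/4\}\lesssim(D+1)/m.\tag{10}$$

It remains to bound $D$. Fix $\sigma\in\Sigma$ and $f\in\mathcal H_\sigma$, and put $F=\|f\|_\sigma^2$ and $v=(f(x_i))_i$. We may assume $F\le m$, since otherwise the bound is trivial. By (7),
$$D\le F/w_\sigma+|u-v|^2.$$
This is enough for $p=\infty$. For $p<\infty$, use $S^2\le1/\lambda\le m$ and (4) to get
$$|v\cdot c|\le\sqrt F\,|c|_\sigma\le w_\sigma^{(p-1)/2}\sqrt{mF}.$$
Then (8) gives
$$D\lesssim w_\sigma^{(p-1)/2}\sqrt{mF}+|u-v|^2+1.$$
Use the first bound on $D$ if $w_\sigma>(F/m)^{1/(p+1)}$, and the second otherwise. In both cases
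$$D\lesssim m(F/m)^{p/(p+1)}+|u-v|^2+1.$$
Since $\mathbf E|u-v|^2=m\|f-f_\rho\|^2_{L^2_{\rho_X}}$, the theorem follows from (9) and (10). ∎

### 3.3 Proof of Theorem 3

We choose a large constant $b$ first and $A$ afterwards. The powers of $L$ hidden in $\lesssim$ depend on neither until the last line. No event used below depends on $\lambda$.

**Step 1: choice of two levels.** Define the effective regularization parameter
$$\Lambda=\frac\nu mS^{2-r}.$$
By Lemma 4,
$$m^{-r/2}\lesssim\Lambda\le C(\nu/m)^{r/2}\le CL^{-A/2}.\tag{11}$$
The lower bound holds however small $\lambda$ is.

Let $j\ge1$ be the least integer with $\mu_j\le\Lambda M_j^{r/2}$. The sequence $\mu_jM_j^{-r/2}$ decreases with bounded successive ratios, so
$$\mu_j\le\Lambda M_j^{r/2}\le C\mu_j.\tag{12}$$
From (11), (12) and $2/r=1+1/p$ we obtain $j=O(L)$ and $2^{-j}\gtrsim m^{-\theta_p/\beta}$. Hence
$$\mu_j\gtrsim m^{-\theta_p},\qquad m\mu_j/M_j\gtrsim m^{\theta_p/p}.\tag{13}$$
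The upper bound in (11) shows that $M_j$ exceeds any prescribed power of $L$ once $A$ is large.

The errors will occur in level $k=j+\lceil b\log_2L\rceil$. Put $N=m\mu_k$. Then
$$L^{bn}M_j\le M_k\le2^nL^{bn}M_j,\qquad L^{-b\beta}\mu_j\lesssim\mu_k\le L^{-b\beta}\mu_j.\tag{14}$$

Set $\sigma_*=(m\mu_j)^{-1/n}$ in Setting I and $\sigma_*=m^{-2}$ in Setting II. By (13), $\delta_k/\sigma_*$ is at least a positive power of $m$. By (14),
$$Ns_k^{-n}(L\sigma_*)^n\lesssim L^{-b\beta}.\tag{15}$$
Call a sample point *isolated* if no other sample point lies within distance $L\sigma_*$ of it. With probability tending to one, the following hold for all $O(L)$ indices $j$ that satisfy (13).

* Every island of level $k$ contains $1+o(1)$ times its expected number of points. The levels beyond $j$ contain at most $Cm\mu_j$ points in total. Both facts follow from Chernoff's bound.
* The number of non-isolated points in level $k$ is $\lesssim L^{-b\beta}N$. Its expectation is at most $CN$ times the left side of (15), and we apply Markov's inequality with a factor $L^2$.
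* In Setting II every point outside $Q_0$ is isolated. This holds because the density there is bounded and $n\ge2$.

Call a variance *wide* if $\sigma>\sigma_*$ and *narrow* otherwise. Define
$$g=\sum_{\rm wide}f_\sigma,\qquad R=\sum_{\rm wide}\|f_\sigma\|_\sigma,\qquad W=\sum_{\rm narrow}w_\sigma\lesssim1,\qquad\omega=\Big(\sum_{\rm wide}w_\sigma^p\Big)^{1/p}.$$
Put $Z=\omega^{(p+1)/2}S$ and $\alpha=\omega^{(p-1)/2}S$. By (4), $|c|_\sigma\le\alpha$ for every wide $\sigma\in\Sigma$, and
$$R\lesssim Z,\qquad\alpha=S^{2-r}Z^{r-1},\qquad E:=\sum_ic_ig(x_i)=\omega^pS^2=S^{2-r}Z^r.\tag{16}$$
At an isolated point,
$$f_{\mathbf z}(x_i)=g(x_i)+Wc_i+\text{negligible}.\tag{17}$$

**Step 2: sums of coefficients.** Let $|\chi|\le1$ be supported on a set of volume $V$. Suppose $\chi$ is constant on the open ball of radius $\ell$ around each sample point, where $2L\sigma_*<\ell\le1$. Choose a dyadic $\sigma\in(\ell/(2L),\ell/L]$. It is wide and belongs to $\Sigma$.

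Convolve $\chi$ with the Gaussian density of standard deviation $\sigma$. This changes its sample values negligibly and produces a function of $\mathcal H_\sigma$ with squared norm at most $V\sigma^{-n}$, by (23) below. Hence
$$\Big|\sum_ic_i\chi(x_i)\Big|\lesssim\alpha\sqrt{V\ell^{-n}}+\text{negligible}.$$

We use two choices of $\chi$. One is the indicator of the $s_l/3$-neighborhood of $Q_l$. The other is a signed sum of indicators of doubled islands. Up to negligible terms, they give
$$\Big|\sum_{x_i\in Q_l}c_i\Big|\lesssim\alpha,\qquad\Big|\sum_{x_i\in U}c_i\Big|+\Big|\sum_{x_i\in U}c_iy_i\Big|\lesssim\alpha\sqrt T.\tag{18}$$
Here $0\le l\le k$, and $U$ is any union of $T$ cells from one of the levels $1,\dots,k$.

**Step 3: the wide components have small norm.** We claim that
$$E\lesssim\frac{m\mu_j}\nu+\alpha\sqrt{M_j}.\tag{19}$$
Errors of order $1/m$ may be ignored, because $m\mu_j/\nu\ge\mu_j\ge1/m$.

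*Setting I.* Let $K=\sum_{\rm wide}w_\sigma K_\sigma$. Then
$$E=y^TG^{-1}KG^{-1}y\le2D+2e^THe.$$
Let $v$ equal $u$ on the levels $0,\dots,j$ and vanish elsewhere. There are only $O(L)$ possible vectors $v$, so Lemma 5 covers them. By (18), $|v\cdot c|\lesssim\alpha\sqrt{M_j}$, and we have $|u-v|^2\le Cm\mu_j$. So (8) bounds $D$ by the right side of (19).

The singular values of $G^{-1}K^{1/2}$ are at most $(\lambda m)^{-1/2}$. By Lemma 6 in Appendix A, all but $C(L/\sigma_*)^n$ of them are negligible. Therefore $\operatorname{tr}H\lesssim m\mu_j/\nu$, and Lemma 5 gives (19).

*Setting II.* We first treat the circle. Let $c_\circ=\sum_{x_i\in Q_0}c_i$, and let a bar denote the average over the circle. A function in $\mathcal H_\sigma$ has Lipschitz constant at most its norm divided by $\sigma$. So $g$ varies by at most $2Rm^{-3}$ on the circle, where $R\lesssim\sqrt m$. Thus
$$\sum_{x_i\in Q_0}c_ig(x_i)=c_\circ\bar g+O(1/m).$$

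By rotation invariance, the average of $K^\sigma(x_i,\cdot)$ is the same positive number for all $x_i$ on the circle. Hence $\bar f_{\mathbf z}-\bar g$ is a nonnegative multiple of $c_\circ$ plus a negligible term. It follows that $c_\circ\bar g\le c_\circ\bar f_{\mathbf z}+\text{negligible}$.

The empirical loss of $f_{\mathbf z}$ is at most $\phi(0)$, and $\phi(t)\ge|\phi'(0)|(-t)_+$. Since $\|f_{\mathbf z}\|_*\lesssim\sqrt m$, Lemma 3 shows that $\int(-yf_{\mathbf z}(x))_+\,d\rho\lesssim1$. Both labels have probability at least $1/4$ on the circle, so $|\bar f_{\mathbf z}|\lesssim1$. By (18), the contribution of the circle to $E$ is $\lesssim\alpha$.

All other points are isolated. By (5) and (17), up to negligible terms,
$$c_ig(x_i)\le\min\Big\{c_iy_i,\ \frac{\phi(0)}{2\lambda m}\Big\}-Wc_i^2.\tag{20}$$
By (18), the levels $1,\dots,j$ contribute $\lesssim\alpha\sqrt{M_j}$. At most $Cm\mu_j$ points remain. If $\lambda m\ge1$, each contributes at most $C/\nu$, and (19) follows.

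Suppose $\lambda m<1$. The remaining points contribute at most $C|c|\sqrt{m\mu_j}$, and $\alpha\le S$. Hence
$$\omega^pS^2\lesssim S\big(\sqrt{M_j}+\sqrt{m\mu_j}\big).$$
Here $S\gtrsim\sqrt m$. By (11)–(13), both $M_j/m$ and $\mu_j\le C(M_j/m)^{r/2}$ are bounded by negative powers of $m$. So $\omega\to0$, and $W\ge(1-\omega^p)^{1/p}\ge1/2$. Now (20) bounds each remaining contribution by $c_iy_i-c_i^2/2\le1/2$. This proves (19) in all cases.

By (12) and (16), inequality (19) gives $Z^r\lesssim M_j^{r/2}+Z^{r-1}M_j^{1/2}$. Therefore $Z\lesssim\sqrt{M_j}$, and
$$R^2\lesssim M_j,\qquad\alpha\lesssim\frac{m\mu_j}{\nu\sqrt{M_j}}.\tag{21}$$

**Step 4: many cells are lost.** Call a cell of level $k$ *lost* if $f_cg<-1/m$ throughout one of its islands. Let $T$ be the number of lost cells. We show that
$$T\gtrsim L^{-2b\beta}M_j.\tag{22}$$
We may assume $T\le M_j$, so that $T=o(M_k)$. Let $\mathcal I$ index the sample points in the cells of level $k$ that are not lost.

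Suppose $g$ is within $\epsilon$ of a polynomial of degree less than $n$ on a cell that is not lost. By (6), $|g|\le C(\epsilon+1/m)$ on that cell. Lemma 2, the triangle inequality and (21) give
$$\sum_{i\in\mathcal I}g(x_i)^2\le C\frac N{M_k}(R^2+1)\lesssim L^{-bn}N.$$
For large $b$ this is at most $N$.

Next we bound the coefficients on $\mathcal I$. The islands of different cells are at distance much greater than $L\sigma_*$, and the narrow kernels are positive semidefinite. Hence
$$\sum_{\mathcal I}c_if_{\mathbf z}(x_i)\ge\sum_{\mathcal I}c_ig(x_i)-\text{negligible}.$$
If $\lambda m\ge1$, the third inequality in (5) then gives $|a_{\mathcal I}|^2\le CN+C|a_{\mathcal I}|\sqrt N$. If $\lambda m<1$, we are in Setting II, and (20) with $W\ge1/2$ gives $|c_{\mathcal I}|^2\le C|c_{\mathcal I}|\sqrt N+1$. In both cases
$$|c_{\mathcal I}|\le C\sqrt N/\nu.$$

Since $\phi$ is differentiable at $0$, we can fix $\eta>0$ such that
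$$-\partial\phi(t)\subset\big[0.9|\phi'(0)|,\ 1.1|\phi'(0)|\big]\qquad\text{for }|t|\le20\eta.$$
Call $i\in\mathcal I$ *regular* if $x_i$ is isolated and $|g(x_i)|\le\eta/2$. The number of irregular indices is $\lesssim(L^{-bn}+L^{-b\beta})N$.

For regular $i$ put $\zeta_i=y_ic_i=a_i/(2\lambda m)$. By (17), $|t_i-W\zeta_i|\le\eta$. We must have $\zeta_i>0$, since otherwise $t_i\le\eta$ and then $a_i>0$. Let $\zeta$ be the largest of these numbers. We claim that $\zeta\gtrsim1/\nu$ and that every regular $\zeta_i$ is at least $0.8\zeta$.

If all regular $t_i$ are at most $20\eta$, the claim follows from the choice of $\eta$. Otherwise $W\zeta\ge19\eta$, so $\zeta\gtrsim1$. Monotonicity of $\partial\phi$ gives $(\zeta_i-\zeta_{i'})(t_i-t_{i'})\le0$, and hence $W|\zeta_i-\zeta_{i'}|\le2\eta$, for regular $i,i'$. Thus $\zeta_i\ge17\zeta/19$, and the claim holds again.

For large $b$, the regular indices include $(4/5+o(1))N$ positive labels and $(1/5+o(1))N$ negative labels. Their coefficients therefore sum to at least $\zeta N/3$. By the Cauchy–Schwarz inequality, the irregular coefficients have absolute sum
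$$\lesssim(L^{-bn}+L^{-b\beta})^{1/2}N/\nu.$$
Fix $b$ so large that this is at most $\zeta N/6$. Then $\sum_{\mathcal I}c_i\gtrsim N/\nu$.

On the other hand, apply (18) to $Q_k$ and to the union of the lost cells. This gives
$$\sum_{\mathcal I}c_i\lesssim\alpha(1+\sqrt T)+\text{negligible}.$$
Comparing the two bounds and using (14) and (21), we find
$$1+\sqrt T\gtrsim\frac{\mu_k}{\mu_j}\sqrt{M_j}\gtrsim L^{-b\beta}\sqrt{M_j}.$$
Choose $A$ so large that this lower bound, with its hidden factors, tends to infinity. Then (22) follows.

**Step 5: conclusion.** Each lost cell has an island on which $f_cg<-1/m$. At points farther than $L\sigma_*$ from the sample the narrow components are negligible, so $f_{\mathbf z}$ has the wrong sign at such points of the island. By (15) and the bound on the number of sample points per island, they make up at least half of the island. Since $|f_\rho|=1$ there,
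$$\Delta(f_{\mathbf z})\ge\frac{T\mu_k}{CM_k}\gtrsim L^{-b(3\beta+n)}\mu_j.$$
By (13) this is $\gtrsim m^{-\theta_p}$. ∎

## 4. Deriving Learning Rates

### 4.1 Proof of Theorem 1

Let $f$ be the convolution of $f_\rho\mathbf 1_{[-1,2]^n}$ with the Gaussian density of standard deviation $\sigma\le1$. By (23), $\|f\|_\sigma^2\le C\sigma^{-n}$. By Jensen's inequality, (3) and the Gaussian tail bound, $\|f-f_\rho\|^2_{L^2_{\rho_X}}\le C\sigma^\beta$. Theorem 2 therefore gives
$$\mathbf E\,\Delta(f_{\mathbf z})\lesssim\sigma^\beta+(\sigma^{-n}/m)^{p/(p+1)}$$
for every $\sigma\in\Sigma$ with $\sigma\le1$. The dictionary contains a variance within a factor $2$ of $m^{-\theta_p/\beta}$, and this choice proves (a). Part (b) is Theorem 3 in Setting I. ∎

**Remark 2** No classifier has a better exponent than $\theta_\infty$ on $\mathcal P_\beta$, by a standard argument. Let $\delta=m^{-1/(\beta+n)}$, and divide $[1/2,1]^n$ into $\lfloor1/\delta\rfloor^n$ equal cubes. Put mass $1/m$ at each center and the rest at the origin. Let $f_\rho$ be an independent random sign on each cube and $1$ elsewhere. All these distributions lie in $\mathcal P_\beta$. Each center is absent from the sample with probability at least $1/4$, so the average excess error is at least a constant times $m^{-\theta_\infty}$.

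### 4.2 Rates for the Support Vector Machine

Let $\tau_x$ be the distance from $x$ to the opposite class. For $0\le q\le\infty$, let $\mathcal S_{\beta,q}$ consist of the distributions with
$$\rho_X\{|f_\rho|<ht\}\le t^q,\qquad\int_{\{\tau_x<t\}}|f_\rho|\,d\rho_X\le C_0h^{-2}t^\beta\qquad\forall\,t>0.$$
These are the Tsybakov condition and the margin-noise condition. Note that $\mathcal P_\beta\subset\mathcal S_{\beta,q}$.

On this class the SVM with one suitably chosen Gaussian attains every exponent below
$$\frac{\beta(q+1)}{\beta(q+2)+n(q+1)},$$
see Steinwart and Christmann (2008, Section 8.3). This exceeds $\beta/(2\beta+n)$ as soon as $q>0$. A learned convex combination loses the whole improvement.

**Theorem 4** *Let $\phi=\phi_h$, $p=1$, $n\ge2$ and $0\le q\le\infty$. Let $\Sigma$ be any finite set that contains a dictionary of depth $8$. There is a constant $A$ such that*
$$m^{-\beta/(2\beta+n)}\lesssim\inf_{\hat\lambda}\ \sup_{\rho\in\mathcal S_{\beta,q}}\mathbf E\,\Delta(f_{\mathbf z})\lesssim m^{-\beta/(2\beta+n)},$$
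*where the infimum runs over all data-dependent choices $\hat\lambda\in(0,L^{-A}]$.*

**Proof** The lower bound is Theorem 3 in Setting II.

For the upper bound let $\mathcal E$ denote the hinge risk. We use two known facts. First, $\Delta(f)\le\mathcal E(f)-\mathcal E(f_c)$ (Zhang, 2004). Second, under the margin-noise condition there is $f\in\mathcal H_\sigma$ with
$$\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_\sigma^2\le C(\sigma^\beta+\lambda\sigma^{-n}),$$
by Theorem 8.18 of Steinwart and Christmann (2008).

Take a dyadic $\sigma$ within a factor $2$ of $m^{-1/(2\beta+n)}$, and $\lambda=\sigma^{\beta+n}$. Lemma 3 and the minimality of $f_{\mathbf z}$ give, with probability at least $1-m^{-2}$,
$$\mathcal E(f_{\mathbf z})+\lambda S^2\le\mathcal E(f)+\lambda\|f\|_\sigma^2+C(1+S+\|f\|_\sigma)\sqrt{L/m}.$$
By Young's inequality,
$$\Delta(f_{\mathbf z})\lesssim\sigma^\beta+\lambda\sigma^{-n}+\frac1{\lambda m}+\frac1{\sqrt m}\lesssim m^{-\beta/(2\beta+n)}.\qquad∎$$

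## 5. Further Discussion

The lower bounds use a kernel whose Gram matrix is close to the identity. Lanckriet et al. (2004) observed that learning the weight of the identity matrix amounts to learning a soft margin parameter. Inequality (11) shows a cost of this: under label noise the effective regularization cannot fall below $m^{-p/(p+1)}$, up to logarithms. Our results do not apply to dictionaries without narrow kernels, or to the non-convex scheme that keeps a single variance.

For $p>1$ we have proved the matching upper bound only for the least-square loss. Whether the SVM attains $\theta_p$ is left open.

The hard distribution for general losses depends on $m$ and concentrates the noise on a small circle. It would be interesting to replace it by the fixed distribution of Setting I. Regularization parameters larger than $L^{-A}$ are also not treated, although Setting II covers every choice $\lambda=m^{-\gamma}$ with $\gamma>0$.

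## Appendix A. Approximation Properties of Gaussians

Let $\gamma_\sigma$ be the Gaussian density of standard deviation $\sigma$, and let $\chi\in L^2(\mathbb R^n)$. The reproducing property and Young's convolution inequality give
$$\|\gamma_\sigma*\chi\|_\sigma^2\le(2\pi\sigma^2)^{-n}\iint K^\sigma(x,x')\chi(x)\chi(x')\,dx\,dx'\le\sigma^{-n}\|\chi\|_{L^2}^2.\tag{23}$$
This is the smoothing estimate used by Steinwart and Scovel (2007) and Xiang and Zhou (2009).

**Proof of Lemma 2** By its Fourier description, $\mathcal H_1(\mathbb R^n)$ embeds into every Sobolev space. Apply the Sobolev inequality on unit cubes and rescale. For a grid of side $\sigma$ and each multi-index $\iota$, this gives
$$\sum_{\rm cubes}\ \sup_{\rm cube}|\partial^\iota f|^2\le C_\iota\,\sigma^{-2|\iota|}\|f\|_\sigma^2.$$

If $\sigma\le\delta$, each cube meets at most $3^n$ cells, and we take $P=0$.

If $\sigma>\delta$, each cube meets at most $C(\sigma/\delta)^n$ cells. Take for $P$ the Taylor polynomial of degree $n-1$ on each cell. The sum is then at most
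$$C\delta^{2n}(\sigma/\delta)^n\sigma^{-2n}\|f\|_\sigma^2\le C\|f\|_\sigma^2.\qquad∎$$

**Lemma 6** *Let $\sigma_*\le1$, $w\ge0$ and $\sum_\sigma w_\sigma\le m$. For any $m$ points of $X$, all but $C(L/\sigma_*)^n$ eigenvalues of $K=\sum_{\sigma>\sigma_*}w_\sigma K_\sigma$ are negligible.*

**Proof** By the reproducing property, a directional derivative of order $l$ of $f\in\mathcal H_\sigma$ is bounded by $\sigma^{-l}(2^ll!)^{1/2}\|f\|_\sigma$. Cover $X$ by $C\sigma_*^{-n}$ cubes of side $\sigma_*$, and take $l=\lceil L\rceil$. For $\sigma>\sigma_*$, the function $f$ differs from its piecewise Taylor polynomial of degree less than $l$ by at most
$$\big((n/2)^l/l!\big)^{1/2}\|f\|_\sigma,$$
and this factor is negligible.

Let $\Pi$ be the orthogonal projection in $\mathbb R^m$ onto the sample values of such piecewise polynomials. Its rank is at most $C(L/\sigma_*)^n$. Each $(I-\Pi)K_\sigma^{1/2}$ has negligible norm, and hence so does $(I-\Pi)K(I-\Pi)$. The min–max principle finishes the proof. ∎

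## Appendix B. Probability Estimates

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $e$ has independent centered entries bounded by $2$, $H$ is a matrix and $t\ge1$, then with probability at least $1-2e^{-t}$,
$$|e^THe-\mathbf E\,e^THe|\le Ct\|H\|_F.$$

**Proof of Lemma 3** For random signs $\epsilon_i$, the Rademacher average equals
$$\frac1m\,\mathbf E\sup_\sigma(\epsilon^TK_\sigma\epsilon)^{1/2}.$$
Each $K_\sigma$ is a mixture of the matrices $(\mathbf 1\{|x_i-x_{i'}|\le s\})_{i,i'}$ with $s\ge0$. There are at most $m^2$ such matrices, each with trace $m$ and Frobenius norm at most $m$. The Hanson–Wright inequality and a union bound give $\mathbf E\sup_\sigma\epsilon^TK_\sigma\epsilon\le CmL$. This proves the first assertion.

Since $|f|\le\|f\|_*$, the second follows from symmetrization, contraction and McDiarmid's inequality, applied to each ball of integer radius at most $m$. ∎

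**Proof of Lemma 5** We have $G\succeq I$. So the matrices $G^{-1}$ and $H$, and the vector $G^{-1}k_w(x)$, are Lipschitz in $(w,\lambda)$ with constant at most $m^C$. Choose a net of $[0,1]^\Sigma\times[1/m,1]$ of mesh $m^{-C'}$, with $C'$ so large that passing to the net changes every quantity in the lemma by at most $m^{-2}$. The net has logarithmic size $O(L^2)$. The threshold $\sigma_*$ produces at most $|\Sigma|+1$ different sums.

At each net point apply Hoeffding's inequality to $v^TG^{-1}e$ and the Hanson–Wright inequality to $e^THe$, with failure probability $e^{-C''L^2}$. Since $H\succeq0$, both $\mathbf E\,e^THe$ and $\|H\|_F$ are at most $\operatorname{tr}H$. A union bound completes the proof. ∎
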